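# AN APPROXIMATION SCHEME FOR TABLE-BASED DEVICE AND INTERCONNECT SIZING WITH CROSSTALK IN NEARLY PLANAR LAYOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the discrete sizing and spacing of many coupled nets when resistances and capacitances are given by tables. For a fixed technology and any fixed ε > 0, we minimize the weighted Elmore delay of n elements within a factor 1+ε in $n^{3/2+o(1)}$ steps. The layout must have bounded degree and be planar, apart from a bounded number of short bridges on each source-sink path. The tables must be local and vary within a bounded ratio. Their dependence on load and slew must be Lipschitz, and slew propagation must be contracting. No convexity or monotonicity is needed, and nets may have any length and fanout. The scheme extends to delay models based on higher moments, for nets of bounded fanout and comparable time constants. We also prove that the problem is strongly NP-hard on one layer, and that it has no approximation scheme on two layers with unrestricted crossings unless P = NP.

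## 1. INTRODUCTION

Device and wire sizing is a basic means of controlling interconnect delay, and its theory is well developed for simple electrical models. With continuous sizes and posynomial models, Elmore-delay sizing can be solved to optimality [3]. A semidefinite formulation handles the dominant time constant of coupled buses [4]. With discrete sizes, a single tree can be treated by dynamic programming, even in the presence of slew [5].

Cong and He [1] showed how much the simple models leave out. The effective resistance of a driver depends on its load and input slew. The capacitance of a wire depends on its neighbors, and its effective fringe part need not be monotone in the width. They therefore posed the simultaneous transistor and interconnect sizing (STIS) problem and the global interconnect sizing and spacing (GISS) problem under *table-based* models, as general CH-posynomial programs. Their algorithm, like the earlier one in [2], computes lower and upper bounds on the sizes. These bounds need not meet, and no approximation ratio is given. On the negative side, discrete power-delay optimization of wire widths and spaces is NP-complete [6]. To our knowledge, no approximation scheme was known for GISS, even for a parallel bus.

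The difficulty is that two kinds of interaction occur together. Crosstalk links neighboring segments of different nets, while resistance links each segment to everything downstream of it. The interaction graph of a bus is thus a grid whose rows have been turned into cliques, and Baker's method for planar graphs [7] does not apply. Contracting each net restores planarity but gives each vertex exponentially many states. Summarizing each net by a few averages helps, but the averages travel along the wires while crosstalk travels across them, so the graph is again not planar.

In this paper, we prove three results.

- STIS and GISS can be solved together within a factor 1+ε in $n^{3/2+o(1)}$ steps, for the nearly planar layouts and the local, bounded tables of Definition 3 (Theorem 2).
- The same holds for Lipschitz delay models built from a fixed number of moments of the coupled circuit, if fanouts are bounded and coupled nets have comparable time constants (Theorem 3). Higher-order models were left as future work in [1].
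- For one explicit technology, GISS is strongly NP-hard on one layer and APX-hard on two layers (Theorem 4). Unless P = NP, neither the factor 1+ε nor the planarity condition can be dropped from Theorem 2.

The algorithm rests on a class of problems that we call *planar averaging programs*. Several earlier ideas enter. Guessing averages comes from schemes for dense problems [8]. Deleting a light vertex set, while exempting a few costly vertices, follows Baker [7] and Dvořák [9, 10]. The general decomposition in [9] has width polynomial in log n, which would give only quasi-polynomial time here, so we prove the sharper one that we need. A different synthesis of sparse and dense methods, for maximum constraint satisfaction, is given in [11].

Section 2 develops the theory, and Section 3 applies it to sizing. Section 4 proves the hardness results, and Section 5 concludes. A *step* is a table lookup or an arithmetic operation, including floors and logarithms.

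## 2. THEORY OF PLANAR AVERAGING PROGRAMS

### 2.1. Formulation

**Definition 1 (Nested Family)** *A family of vertex sets of a graph, called groups, is nested if every group induces a connected subgraph, any two groups are disjoint or comparable by inclusion, and every singleton is a group.*

**Definition 2 (Planar Averaging Program)** *A planar averaging program with integer parameter b consists of the following.*

*(i) A planar graph H on a set V of n vertices, with degrees at most b, and a nested family in which each vertex lies in at most b groups. We write B(v) for the ball of radius b about v.*

*(ii) A variable $x_v$ for each vertex, with at most b values, one of which is its default. For distinct u, v with $u\in B(v)$, some pairs of non-default values of $(x_u,x_v)$ may be forbidden. A solution X is legal if it uses no forbidden pair.*

*(iii) At most b signals for each group. A signal σ of the group $P_\sigma$ has a rank in {1,…,b} and the value*
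$$\theta_\sigma(X)=\sum_{v\in P_\sigma}\pi_\sigma(v)\,g_{\sigma,v}. \tag{1}$$
*The constants $\pi_\sigma(v)\ge0$ sum to at most 1 and vanish outside $P_\sigma$. The function $g_{\sigma,v}$ takes values in [0,1]. Its arguments are the variables in B(v) and the signals of lower rank of the groups meeting B(v). It is arbitrary in the variables and b-Lipschitz in the signals.*

*The objective is $f(X)=\sum_\sigma w_\sigma\theta_\sigma(X)$, where all $w_\sigma\geq0$.*

Signals range over [0,1], and Lipschitz constants refer to the maximum norm. Groups may be arbitrarily large.

**Theorem 1 (Approximation of Averaging Programs)** *For fixed b and ε > 0, a legal X with*
$$f(X)\le f(X^*)+\varepsilon\sum_\sigma w_\sigma$$
*can be computed in $n^{3/2+o(1)}$ steps, where $X^*$ is an optimal legal solution.*

The rest of this section proves Theorem 1. Implied constants depend only on the fixed parameters.

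### 2.2. Decomposition property

We use one published separator theorem.

**Lemma 1 (Separators with Costs [12, 13])** *There is an absolute constant γ ≥ 1 with the following property. Let a planar graph have positive vertex costs c and nonnegative vertex weights. In near-linear time its vertices can be divided into a separator S and two sides so that no edge joins the sides, each side has at most 2/3 of the total weight, and $c(S)\le\gamma\|c\|_2$.*

Put $L=\lfloor\log_{3/2}n\rfloor+1$.

**Lemma 2 (Decomposition)** *Fix b and η > 0. Let H and its groups be as in Definition 2(i), and let ν be nonnegative vertex weights. In $n^{3/2+o(1)}$ steps one can compute a set Z with $\nu(Z)\le\eta\,\nu(V)$, and a rooted tree with at most L levels, at most nL nodes and at most eight children per node. For some $k=O((\log\log n)^3)$ they satisfy:*

*(a) Each vertex outside Z is stored at exactly one node, and each node stores at most k vertices.*

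*(b) If A is the set stored in the subtree of a node, then at most k groups and edges meet both A and $V\setminus(A\cup Z)$.*

**Proof.** Each node is a nonempty set U of vertices, and the root is V. At U we delete some vertices, store some, and divide the rest among the children. Only groups and edges that meet U are considered there. Each of them chooses one of its vertices in U as a *representative*. Let $\Gamma=49\gamma^2$, and let h be an integer to be fixed in Step 5.

*Step 1: one cut.* Suppose we have three weight functions $\mu_1,\mu_2,\mu_3$ on U and a set O of groups, called *open*. The maximal groups among those not in O are the *blocks*. They are disjoint and connected. A vertex of U in no block is *free*. Its singleton is open, so there are at most |O| free vertices.

Join two blocks when an edge of H[U] joins them. The resulting graph is a minor of H and has at most |U| vertices. Given costs c on the blocks, apply Lemma 1 once for each $\mu_i$. Let S be the union of the three separators, so that $c(S)\le3\gamma\|c\|_2$.

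The *cut* deletes the vertices of U that lie in blocks of S and stores the free vertices. It divides the other vertices into at most eight *parts*, according to their sides in the three separations. No edge joins two parts. Every part U′ satisfies $\mu_i(U')\le\frac23\mu_i(U)$ for each i. If a group P is not open and meets U′, then $P\cap U\subseteq U'$.

*Step 2: many cuts.* Start with a set $O=O_0$, specified in Step 3, and a counter $n_P=0$ for every group. Compute $M=h\lceil\sqrt{|U|}\rceil$ cuts of U in turn, with costs $n_P+1$. After each cut, increment the counters of the blocks in S, and open every group whose counter has reached M/h. This use of past choices as costs is in the spirit of Blackwell [14].

Let y be the Euclidean norm of the final counter vector. Each cut increases the squared norm by
$$\sum_{P\in S}(2n_P+1)\le 2c(S)\le6\gamma\big(y+\sqrt{|U|}\big).$$
Hence $y^2\le6\gamma M(y+M)$, which gives $y\le7\gamma M$. The final frequencies $p_P=n_P/M$ therefore satisfy
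$$p_P\le1/h,\qquad\sum_Pp_P^2\le\Gamma. \tag{2}$$
In particular, at most $\Gamma h^2$ groups are opened in this step. Call P *charged* at U if $p_P>1/(hL)$. At most $\Gamma h^2L^2$ groups are charged, and none of them is in $O_0$.

Of the M cuts, we use the one that deletes the least ν-weight. Its nonempty parts are the children of U. By averaging, it deletes weight at most
$$\sum_{v\in U}\nu(v)\sum_{P\ni v}p_P. \tag{3}$$

*Step 3: the choice of $O_0$ and the weights.* The *age* of a group at U is the number of proper ancestors of U at which it was charged. A group of positive age is *crowded* if more than $12\Gamma h^2$ groups meeting U have its age. Let $O_0$ consist of the groups of positive age that are not crowded.

A *boundary object* of U is a group or edge that meets U and also contains a vertex outside U that was not deleted at an ancestor of U. Let $\mu_1$ count vertices. Let $\mu_2$ give unit mass to the representative of each boundary object. Let $\mu_3$ give mass $(4/3)^a$ to the representative of each crowded group of age a.

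*Step 4: ages are small.* Let Φ(U) be the sum of $(4/3)^{\rm age}$ over the groups of positive age that meet U. Consider a child U′.

The groups of $O_0$ do not age, so they contribute no more to Φ(U′) than to Φ(U). Each crowded group has mass at most $\mu_3(U)/(12\Gamma h^2)$. If it meets U′, then either it was opened in Step 2 or its representative lies in U′. The crowded groups meeting U′ thus have total mass at most
$$\left(\tfrac1{12}+\tfrac23\right)\mu_3(U)=\tfrac34\mu_3(U).$$
Their ages grow by at most one, so they contribute at most $\mu_3(U)$ to Φ(U′). A group of age zero contributes only if it is charged. Hence $\Phi(U')\le\Phi(U)+2\Gamma h^2L^2$. Since Φ(V) = 0, every age is at most
$$a^*=\log_{4/3}(2\Gamma h^2L^3).$$

*Step 5: conclusion.* The nodes containing a vertex v form a path from the root. A group $P\ni v$ is charged at no more than $a^*+1$ of them. By (2), its frequencies along this path sum to at most $(a^*+2)/h$. Summing (3) over all nodes, the set Z of deleted vertices satisfies
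$$\nu(Z)\le b(a^*+2)\,\nu(V)/h.$$
Take the least h with $b(a^*+2)\le\eta h$. Then h and $a^*$ are O(log log n). Every open set has size at most
$$k_0=\Gamma h^2(12a^*+1)=O((\log\log n)^3),$$
which proves (a).

By Step 1, a boundary object of a child U′ is an open group, an edge with a free end, or a boundary object of U whose representative lies in U′. The number ∂ of boundary objects therefore satisfies $\partial(U')\le\frac23\partial(U)+(b+1)k_0$. It never exceeds $3(b+1)k_0$. The set stored in the subtree of U is U∖Z, so (b) follows.

The work at U is M near-linear separator computations, up to a constant factor. The nodes on one level are disjoint, which gives the bounds on the time and on the number of nodes. ∎

### 2.3. Algorithm

We replace each signal by a guess $y_\sigma\in[0,1]$ and penalize wrong guesses. Define the residual
$$d_\sigma(X,y)=\Big|y_\sigma-\sum_v\pi_\sigma(v)\,g_{\sigma,v}(X,y)\Big|, \tag{4}$$
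in which the functions g read the guesses.

**Lemma 3 (Penalty)** *One can compute in O(n) steps numbers $\omega_\sigma\geq0$, with sum $\Omega=O(\sum w_\sigma)$, such that*
$$\Psi(X,y)=\sum_\sigma\big(w_\sigma y_\sigma+\omega_\sigma d_\sigma(X,y)\big)\ \ge\ f(X)$$
*for all X and y. If y is θ(X) rounded down to multiples of 1/m, then $\Psi(X,y)\le f(X)+(b+1)\Omega/m$.*

**Proof.** Let $Q_{\sigma\tau}$ be b times the sum of $\pi_\sigma(v)$ over those v for which τ is an argument of $g_{\sigma,v}$. The matrix Q has O(n) nonzero entries and bounded row sums. The ranks give $Q^b=0$. Put $\omega^T=w^T(I+Q+\dots+Q^{b-1})$.

The errors $e_\sigma=|y_\sigma-\theta_\sigma(X)|$ satisfy $e\le d+Qe$. Iterating gives $w^Te\le\omega^Td$, which proves Ψ ≥ f. For the rounded guesses, $y\le\theta(X)$ and $d_\sigma\le(b+1)/m$. ∎

The algorithm is summarized in Table 1.

| | |
|---|---|
| 1. | Compute the penalties of Lemma 3; |
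| 2. | Weight each vertex by the penalties near it, and apply Lemma 2; |
| 3. | Give default values to the variables near Z, and drop the terms near Z; |
| 4. | Minimize the remaining objective bottom-up, with rounded partial sums; |
| 5. | Return the variables of the minimizer. |

**Table 1. Approximation algorithm for a planar averaging program.**

**Proof of Theorem 1.** Fix an integer m with $(b+5)\Omega/m\le\varepsilon\sum w_\sigma$, depending only on b and ε. Restrict the guesses to multiples of 1/m. Let β = O(1) bound the size of a ball of radius 2b. Apply Lemma 2 with η = 1/(βm) and
$$\nu(z)=\sum_{v:\ {\rm dist}(v,z)\le2b}\ \sum_\sigma\omega_\sigma\pi_\sigma(v).$$
Then ν(V) ≤ βΩ, so ν(Z) ≤ Ω/m.

Call a vertex *frozen* if it is within distance b of Z, and *lost* if it is within distance 2b of Z. Drop from (4) all terms whose vertex v is lost. This changes Ψ by at most ν(Z) ≤ Ω/m. No remaining term reads a frozen variable, and resetting a variable to its default preserves legality. We may therefore fix the frozen variables at their defaults without changing the minimum.

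A vertex v that is not frozen *touches* every group that meets B(v). A group touched by no vertex has no remaining terms, and we set its guesses to 0, which is optimal. Every other group *closes* at the lowest node whose subtree stores all the vertices touching it. For a node with stored subtree A, a group is *shared* if it is touched from both inside and outside A.

There are O(k) shared groups. To see this, let P be touched by $v\in A$ and $v'\notin A$. The balls B(v) and B(v′) are connected and avoid Z. Either one of them contains an edge counted in Lemma 2(b), or P itself is counted there. Only O(1) groups come within distance 2b of a given edge.

We evaluate the sums in (4) bottom-up. At a node with stored subtree A, add the partial sums of the children and the terms of the vertices stored at the node. Then round down to a multiple of $\pi_\sigma(A)/(mL)$; if $\pi_\sigma(A)=0$, the sum is zero. The result has at most mL+1 possible values. The sets A on one level are disjoint, so the total rounding error for each signal is at most 1/m. Let Ψ′ be the objective that uses, for each signal, its rounded sum at the node where its group closes. Then
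$$|\Psi'-\Psi|\le2\Omega/m.$$

The function Ψ′ is minimized exactly by dynamic programming. A state of a node lists the guesses and partial sums of its shared groups, and the variables of its shared singletons. For each state we record the least total cost of the groups that close in the subtree.

To process a node, consider the O(k) groups that are shared at a child or touched by a vertex stored at the node. Enumerate their guesses and variables, together with consistent states of the children. Check the forbidden pairs at the stored vertices, form the new partial sums, and add the cost of the groups that close here. Every other group touched from the subtree is touched only from within one child, so this recurrence is exact. It takes $(mL)^{O(k)}=n^{o(1)}$ steps per node.

Let (X,y) be the minimizer, and let $y^*$ be $\theta(X^*)$ rounded down. By Lemma 3,
$$f(X)\le\Psi(X,y)\le\Psi(X^*,y^*)+4\Omega/m\le f(X^*)+(b+5)\Omega/m.\qquad∎$$

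## 3. STIS AND GISS PROBLEMS USING TABLE-BASED MODELS

### 3.1. Problem formulation

A circuit has n *elements*: drivers, wire segments, pins, and dummy points without resistance or capacitance. They form a rooted forest F whose trees are the *nets*, with drivers at the roots. We write $u\preceq v$ if u lies on the path from a root to v, including u = v. The size $x_v$ may be a device size, a wire width, or the pair of half-widths used in asymmetric sizing [1].

Each sink has a nonnegative weight. Let $r_u$ be the resistance of u multiplied by the total weight of the sinks at or below u. Let $c_v$ be the capacitance at the downstream end of v. Half of the capacitance of a segment is placed at each of its ends. As in [1], this includes its crosstalk capacitance. The weighted Elmore delay is
$$t(X)=\sum_{u\preceq v}r_u(X)\,c_v(X). \tag{5}$$

**Definition 3 (K-Layout)** *Let K ≥ 2 be an integer. A K-layout is a circuit together with a planar graph H on its elements, with degrees at most K. Two elements are near if their distance in H is at most K. We require the following.*

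*(i) Routing. Every edge of F is either an edge of H or a bridge, which joins two near elements. Every path from a root contains at most K bridges.*

*(ii) Sizes. Each element has at most K sizes, one of them its default. Spacing rules may forbid pairs of non-default sizes of near elements.*

*(iii) Capacitances. Each $c_v$ is an arbitrary function of the sizes near v, with $\bar c_v\le c_v\le K\bar c_v$ for a given $\bar c_v\ge0$. The normalized load of a net N is $\ell_N=\sum_{v\in N}c_v\big/\big(K\sum_{v\in N}\bar c_v\big)$.*

*(iv) Slews. Each net has a normalized slew $s_N\in[0,1]$. It is a function of the sizes near its root, of $\ell_N$, and of the slews of the nets with an element near its root. This function is K-Lipschitz in the load and (1−1/K)-Lipschitz in the slews.*

*(v) Resistances. Each $r_v$ equals $\bar r_v\psi_v$ for a given $\bar r_v\ge0$, where $1\le\psi_v\le K$. The function $\psi_v$ is arbitrary in the sizes near v, and K-Lipschitz in the loads and slews of the nets with an element near v.*

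Throughout, 0/0 means 0. By (iv), the slew equations form a contraction and have a unique solution. Conditions (iii) and (v) are a quantitative form of the bounded coefficients of a general CH-posynomial. Conditions (iv) and (v) describe device tables indexed by size, input slew and load. The default size of a wire is its minimum width. There is no restriction on $\bar r_v$ and $\bar c_v$, so lengths and sink weights may span any range.

To obtain H, draw the nets in the plane and link two elements whenever a table or rule of one refers to the other. Put a dummy element at every crossing. Where two wires cross, one passes through the dummy, and the other bridges over it between two further dummies. This works if each element has boundedly many links, each link is crossed boundedly often, and each source-sink path makes boundedly many bridges. A wire may be bridged over by any number of others. Parallel buses of any width and length need no bridges.

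**Formulation 1** *Given a K-layout, find legal sizes that minimize (5).*

### 3.2. Property and algorithm

**Theorem 2 (Approximation Scheme for STIS and GISS)** *For fixed K and ε > 0, a legal solution X with $t(X)\le(1+\varepsilon)\,t(X^*)$ can be computed for every K-layout in $n^{3/2+o(1)}$ steps.*

A net with many sinks has many different upstream resistances. We first show that they can be replaced by a few averages, for all sizing solutions at once. Put
$$\rho_v=\sum_{u\preceq v}r_u,\qquad\bar\rho_v=\sum_{u\preceq v}\bar r_u,\qquad\bar t=\sum_v\bar\rho_v\bar c_v.$$
Then $t(X)=\sum_v\rho_vc_v\ge\bar t$ for every X.

Fix 0 < δ ≤ 1 and an integer J with $(1+\delta)^{-J}\le\delta$. The *level* of v is $\lfloor\log_{1+\delta}\bar\rho_v\rfloor$. Elements with $\bar\rho_v=0$ have level −∞ and contribute nothing to (5). The *pieces* are the components of F after its bridges are removed. The *cells* are the components that remain when the edges between different levels are also removed. Singletons, cells and pieces form a nested family in H.

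Let $C_j(u)$ be the sum of $\bar c_v$ over the elements $v\succeq u$ of level j. For a cell P with top element p, define
$$R_{P,j}=\sum_{u\in P}r_u\,\frac{C_j(u)}{C_j(p)}.$$
For v of finite level j, let $\tilde\rho_v$ be the sum of $R_{P,j}$ over the cells P of level at least j−J that meet the path from the root to v. For level −∞, let $\tilde\rho_v=0$.

**Lemma 4 (Averaging Property)** *For all values with $0\le r_u\le K\bar r_u$ and $0\le c_v\le K\bar c_v$,*
$$\sum_v|\rho_v-\tilde\rho_v|\,c_v\le3K^2\sqrt\delta\;\bar t.$$

**Proof.** Fix a level j of positive total $\bar c$, and put $\rho^*=(1+\delta)^j$. Draw an element v of level j with probability proportional to $\bar c_v$. Let $P_1,P_2,\dots$ be the cells on its path from the root. Let $\xi_i$ be the sum of $r_u$ over the part of that path in $P_i$, so that $\rho_v=\sum_i\xi_i$.

Conditioning on $P_i=P$ means conditioning on the top of P being an ancestor of v. This determines all earlier cells and $\xi_1,\dots,\xi_{i-1}$, and it gives $\xi_i$ the mean $R_{P,j}$. Put $\Delta_i=\xi_i-R_{P_i,j}$, with $\Delta_i=0$ after the path has ended. It follows that $E[\Delta_i\Delta_{i'}]=0$ for i ≠ i′.

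Let $\zeta_i$ be $\xi_i$ minus the term of the top element of $P_i$. That term is determined by $P_i$, so $E\Delta_i^2\le E\zeta_i^2$. Within a cell of level at most j, $\bar\rho$ varies by at most $\delta\rho^*$. Hence $0\le\zeta_i\le K\delta\rho^*$. Also $\sum_i\zeta_i\le K\bar\rho_v\le2K\rho^*$. Therefore
$$E\Big(\sum_i\Delta_i\Big)^2\le E\sum_i\zeta_i^2\le2K^2\delta(\rho^*)^2.$$

The terms $R_{P_i,j}$ omitted from $\tilde\rho_v$ are nonnegative. Their sum has the same mean as the sum of the corresponding $\xi_i$, which is at most $K(1+\delta)^{j-J}\le K\delta\rho^*$. Thus
$$E|\rho_v-\tilde\rho_v|\le K\big(\sqrt{2\delta}+\delta\big)\rho^*\le3K\sqrt\delta\,\rho^*.$$
Now use $c_v\le K\bar c_v$ and $\rho^*\le\bar\rho_v$, and sum over the levels. ∎

**Proof of Theorem 2.** Choose δ with $8K^2\sqrt\delta\le\varepsilon/2$. We build a planar averaging program on the singletons, cells and pieces, in four stages.

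*1. Loads.* Give each piece a signal equal to the total capacitance at or below its top, divided by K times the corresponding sum of $\bar c$. This is a weighted average of the numbers $c_v/(K\bar c_v)$ in the piece and of the signals of the pieces that hang from it by bridges. Each such signal is read at the upper end of its bridge. The signals therefore have the form (1), and K+1 ranks suffice.

The signal of the root piece is $\ell_N$. It is copied to all pieces of N in K further ranks, each piece reading its parent's copy at its own top element.

*2. Slews.* Iterate the slew equations T times from zero, where $(1-1/K)^T\le\delta$. Each iteration uses one signal of each root piece, which is then copied as in stage 1. The results are within δ of the true slews. The resistances $r'_v$ computed from them satisfy $|r'_v-r_v|\le K\delta\bar r_v$. Using r′ in place of r changes (5) by at most $K^2\delta\bar t$. We use r′ from now on.

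*3. Upstream resistances.* Put $M_j=2K(J+K+1)(1+\delta)^j$. For a cell P of finite level i and for $i\le j\le i+J$, the quantity $R_{P,j}/M_j$ has the form (1), with $g=r'_u/(K\bar r_u)$.

Its coefficients sum to at most 1/(J+K+1). Indeed, $\sum_{u\in P}\bar r_uC_j(u)/C_j(p)$ is a conditional mean of a part of $\bar\rho_v$, where v has level j, and so is at most $2(1+\delta)^j$.

A path from a root meets at most J+K+1 cells with levels in [j−J, j]. The running sums of $R_{P,j}/M_j$ along it therefore lie in [0,1]. They are computed from cell to cell in J+K+1 ranks, by addition truncated at 1.

*4. Objective.* For v of finite level j, give {v} the signal $(\tilde\rho_v/M_j)\cdot c_v/(K\bar c_v)$, with weight $KM_j\bar c_v$. All other signals have weight zero.

The parameter b of this program depends only on K and ε. Its weights sum to at most $2K^2(J+K+1)\bar t$. By Lemma 4 and stage 2, its objective satisfies
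$$|f(X)-t(X)|\le4K^2\sqrt\delta\,\bar t$$
for every X. Apply Theorem 1 with accuracy $\varepsilon/(4K^2(J+K+1))$. The solution satisfies $t(X)\le t(X^*)+\varepsilon\bar t\le(1+\varepsilon)\,t(X^*)$. ∎

### 3.3. Extension to higher-order delay models

In this subsection, $r_u$ is the unweighted resistance, still subject to Definition 3(v), and coupling capacitors join their two nets. Let $c_{vv'}\ge0$ be the part of $c_v$ that couples v to a near element v′. It is a function of the sizes near v, and $\sum_{v'}c_{vv'}\le c_v$.

Fix a switching pattern $m_0(v)\in\{-1,0,1\}$ that is constant on each net. Let $R_{zv}$ be the sum of $r_u$ over the common ancestors of z and v. Up to sign, the moments of the coupled circuit at an element z of a net N are given by
$$m_{i+1}(z)=\sum_{v\in N}R_{zv}\,q_i(v),\qquad q_i(v)=c_vm_i(v)-\sum_{v'}c_{vv'}m_i(v'). \tag{6}$$

Put $\bar R_N=\sum_{v\in N}\bar r_v$ and $\tau_N=\bar R_N\sum_{v\in N}\bar c_v$. We take $\tau_N>0$ for every net that is not an isolated dummy. A *moment model* assigns to a sink z of N the delay
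$$\tau_N\,D_z\big(m_1(z)/\tau_N,\dots,m_K(z)/\tau_N^K\big),$$
where $D_z$ is any K-Lipschitz function with values in [1/K, K].

**Theorem 3 (Higher-Order Models)** *Suppose that every net of a K-layout has at most K leaves, and that the values $\tau_N$ of any two coupled nets differ by a factor of at most K. Then Theorem 2 holds for every nonnegative weighted sum of sink delays under a moment model.*

**Proof.** Define the cells anew by removing three kinds of edges from F: the bridges, the edges from a branching element to its children, and the edges along which $\lfloor\bar\rho_v/(\delta\bar R_N)\rfloor$ changes. Each net now has O(1/δ) cells, and each cell is a downward path that can be left only at its last element.

Replace r by r′ as before, and move the whole resistance of each cell to its top. In the sum $R_{zv}$, the move affects only the cell of the lowest common ancestor. Each $R_{zv}$ thus changes by at most $2K\delta\bar R_N$ in total, and it remains at most $K\bar R_N$. By induction on i ≤ K in (6), both the old and the new $m_i$ are $O(\tau_N^i)$ on N, and they differ by $O(\delta\tau_N^i)$. The constants depend only on K. Every sink delay therefore changes by a factor 1+O(δ).

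The new $R_{zv}$ depends only on the cells of z and v, so the new moments are constant on cells. After affine rescaling to [0,1], the total resistance of a cell is a signal. So is the total of $q_i$ over a cell, with coefficients proportional to $\bar c_v$, once the moments $m_i$ are signals. These totals can be copied to all cells of the net in O(1/δ) ranks. The moment $m_{i+1}$ is a bilinear function of them, and hence is a signal as well. Here all functions are truncated to [0,1], which does not alter their values at the true signals.

Finally, $D_z/K$ is a signal of {z}. Give it the weight $K\tau_N$ times the weight of the sink. These weights sum to at most $K^2$ times the optimum. Theorem 1, with δ and the accuracy small enough, completes the proof. ∎

## 4. HARDNESS OF THE GISS PROBLEM

### 4.1. Problem formulation

We use one fixed technology, with symmetric sizing and the widths 1, 2, 8 and 16. A wire of length l and width x has resistance l/x and ground capacitance lx. Two parallel wires on the same layer, at edge-to-edge spacing s ≤ 2, each receive a crosstalk capacitance of 6/s per unit of common length. There is no coupling at larger spacings. Driver resistances and sink loads are constants of the instance. As in [1], each segment has a lower and an upper bound on its width, and the objective is (5).

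**Theorem 4 (Hardness)** *In this technology:*

*(a) GISS is strongly NP-hard on single-layer layouts that are K-layouts for an absolute constant K.*

*(b) For some $\varepsilon_0>0$, it is NP-hard to approximate GISS within $1+\varepsilon_0$ on two-layer layouts. These layouts satisfy all of Definition 3, with an absolute K, except that H is not planar.*

### 4.2. Reduction

**Proof.** Maximum independent set is NP-hard in planar cubic graphs [15] and APX-hard in cubic graphs [16]. Let G be a cubic graph with independence number α.

*The circuit.* Each vertex v of G has one net. A driver of resistance R feeds a *trunk* of width $y_v\in\{8,16\}$. The trunk feeds a *connector* tree of fixed width 1. The connector leads to three *branches*, one for each edge e at v, with widths $x_{ve}\in\{1,2\}$. Each branch ends in a sink of weight 1. All trunks and branches have the same length, which we take as the unit for resistances and capacitances.

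The two branches of an edge run side by side, with center lines at distance 3. Trunks and branches have no other coupling. A branch thus has capacitance $c_{ve}=x_{ve}+\kappa_e$, where $\kappa_e$ is 3, 4 or 6 when zero, one or two branches of e are wide.

Let the integer Λ ≥ 1 bound the total resistance and the total capacitance of every connector, and put R = 25Λ. Let $\rho_{ve}\le3\Lambda$ be the weighted resistance of the connector between the trunk and the branch of e. Give the sink of that branch the load $C_{ve}=24R+2\rho_{ve}$. At the end of the trunk, add a sink of weight zero whose load brings the total fixed capacitance of the net to 128R−17. This is possible because the other fixed capacitances sum to at most 72R+19Λ.

Up to a constant, the weighted delay of the net is
$$3Ry_v+\frac3{y_v}\Big(128R-17+\sum_ec_{ve}\Big)+\sum_e\Big[(3R+\rho_{ve})\,c_{ve}+\frac{c_{ve}/2+C_{ve}}{x_{ve}}\Big]. \tag{7}$$

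*Each edge has one wide branch.* Let x and x′ be the two branch widths of an edge e. The terms of (7) that depend on them are
$$3R(x+x'+2\kappa_e)+24R(1/x+1/x')$$
plus a remainder between 0 and 74Λ. The displayed expression equals 72R, 69R or 72R when zero, one or two branches are wide. Since 3R > 74Λ, we can change any solution, without increasing its delay, so that every edge has exactly one wide branch.

*The remaining choices.* Now $c_{ve}$ is 5 for a narrow branch and 6 for a wide one. The value of the square bracket in (7) for a wide branch, minus its value for a narrow one, is
$$3R+\rho_{ve}-1-C_{ve}/2=-9R-1.$$
The sum of all the brackets is therefore constant.

Let $k_v$ be the number of wide branches at v. For both trunk widths, the first two terms of (7) sum to $72R+3(k_v-2)/y_v$. The sum of all $k_v$ is the number of edges. Hence, for a constant $t_0$,
$$t=t_0-\frac3{16}\sum_{v:\ y_v=16}(k_v-2). \tag{8}$$

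The vertices with $k_v=3$ form an independent set, whose size is at least the sum in (8). Conversely, given an independent set, make all its branches wide, choose one wide branch on each remaining edge, and widen exactly its trunks. The sum in (8) then equals its size. Thus the optimum is $t_0-3\alpha/16$. A solution whose delay exceeds the optimum by d yields an independent set of size at least α−16d/3.

*One layer.* Let G be planar. Take an orthogonal grid drawing of polynomial size [17], and enlarge it by a constant factor. At each vertex, place the trunk in the unused fourth direction. Break each edge in a straight stretch, shift one half sideways by 3, and let the two halves overlap to form the branches.

The tree edges and the links between paired branches form a planar graph H of bounded degree. Each resistance and capacitance depends on sizes within distance 2 and varies by a factor of at most 2. All numbers are polynomially bounded and have bounded denominators. This proves (a).

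*Two layers.* Let G have the vertices 1,…,g. On the first layer, give each trunk and each pair of branches its own horizontal row, with the rows 30 apart. All these segments run between the abscissas 0 and 30g. For each net v, extend its four segments leftward to the abscissa −30v, and join them there by a vertical wire on the second layer.

Every connector has length O(g), and the unit of length is 30g. Hence Λ = O(1), and the optimum delay is O(g). Since α ≥ g/4, a (1+ε)-approximate sizing yields an independent set of size at least (1−O(ε))α. This proves (b). ∎

## 5. CONCLUSIONS

We gave an approximation scheme for simultaneous device sizing, wire sizing and spacing under local, bounded table-based models in nearly planar layouts. We extended it to moment-based delay models under two further assumptions. Within this class of tables, the lack of convexity or monotonicity does not prevent near-optimal sizing. Unrestricted crossings do prevent it, unless P = NP, even under a very simple capacitance model.

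These are complexity results. The constants grow very quickly with K and 1/ε, and the algorithm has not been implemented. The guarantee concerns weighted delay and does not extend automatically to the maximum path delay. It remains open to obtain a practical dependence on ε, and to determine the best approximation ratio for general multilayer layouts.

## REFERENCES

[1] J. Cong and L. He, "An efficient technique for device and interconnect optimization in deep submicron designs," in *Proc. Int. Symp. on Physical Design*, 1998.

[2] J. Cong, L. He, C.-K. Koh, and Z. Pan, "Global interconnect sizing and spacing with consideration of coupling capacitance," Tech. Rep. 970031, UCLA CS Dept, 1997.

[3] C.-P. Chen, C. C. N. Chu, and D. F. Wong, "Fast and exact simultaneous gate and wire sizing by Lagrangian relaxation," *IEEE Trans. on Computer-Aided Design*, vol. 18, 1999.

[4] L. Vandenberghe, S. Boyd, and A. El Gamal, "Optimal wire and transistor sizing for circuits with non-tree topology," in *Proc. Int. Conf. on Computer-Aided Design*, 1997.

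[5] J. Lillis, C.-K. Cheng, and T.-T. Y. Lin, "Optimal wire sizing and buffer insertion for low power and a generalized delay model," *IEEE J. Solid-State Circuits*, vol. 31, 1996.

[6] K. Moiseev, A. Kolodny, and S. Wimer, "The complexity of VLSI power-delay optimization by interconnect resizing," *J. Combinatorial Optimization*, vol. 23, 2012.

[7] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, pp. 153–180, 1994.

[8] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Computer and System Sciences*, vol. 58, 1999.

[9] Z. Dvořák, "On classes of graphs with strongly sublinear separators," *European J. Combinatorics*, vol. 71, pp. 1–11, 2018.

[10] Z. Dvořák, "On weighted sublinear separators," arXiv:2007.11853, 2020.

[11] M. Romero, M. Wrochna, and S. Živný, "Treewidth-pliability and PTAS for Max-CSPs," in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2021.

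[12] H. N. Djidjev, "Partitioning planar graphs with vertex costs: algorithms and applications," *Algorithmica*, vol. 28, pp. 51–75, 2000.

[13] L. Aleksandrov, H. Djidjev, H. Guo, and A. Maheshwari, "Partitioning planar graphs with costs and weights," *ACM J. Experimental Algorithmics*, vol. 11, 2007.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, 1956.

[15] B. Mohar, "Face covers and the genus problem for apex graphs," *J. Combinatorial Theory, Series B*, vol. 82, 2001.

[16] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, vol. 237, 2000.

[17] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. on Computers*, vol. C-30, 1981.
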